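# A limit to turnpike guarantees: zero initialization destabilizes every redundant pole in noise-free linear identification with white inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Turnpike theory for simulation error minimization (SEM) compares models trained with fixed and with free initial state on the training record. The known sufficient conditions require the identified models to be stable. We determine what remains of this guarantee if only the data-generating system is stable. We consider linear single-input single-output models, an unregularized least-squares cost, and a parameter set admitting poles of modulus up to some $R>1$. The data are one noise-free record, generated from a nonzero initial state by a bounded, centered i.i.d. input with no atom at zero. The cumulative turnpike property then holds. Nevertheless, if the model order exceeds the true order by $r\ge1$, then almost surely, for all large record lengths $N$, every global minimizer of the SEM problem with zero initial state has exactly $r$ unstable poles, none of them cancelled. These poles approach reciprocals of zeros of the power series formed by the input, selected by an explicit variational formula. The turnpike bound extends $\Theta(\log N)$ steps past the end of the record and no further. On an independent input, the model diverges after $\Theta(\log N)$ steps. With a free initial state, in contrast, the true transfer function is recovered exactly.

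## 1. Introduction

Simulation error minimization (SEM) fits a state-space model by comparing its simulated output with a measured record. The simulation needs an initial state, and a common choice is zero. For stable systems this seems harmless, since the resulting error is a decaying transient. Experiments support this view [3].

Schiller and Müller [1] justify fixing the initial state by means of turnpike theory. Their *cumulative turnpike property* bounds the accumulated discrepancy between the optimal outputs for fixed and free initial state, uniformly in the record length. They show that, under cost reachability, it is equivalent to coercivity and to strict dissipativity. Their sufficient conditions include stability of all models in the parameter set [1, Ass. 3]. The related regret bounds in [2] assume stability of the minimizers. Both works suggest either enforcing stability during training or checking it afterwards.

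Two improvements suggest themselves. One would like to assume stability only of the data-generating system, on the grounds that an unstable model should be unable to fit a long bounded record. One would also like the guarantee to reach beyond the training record, which is where the model will be used. We show that, for linear models and noise-free data, each improvement is possible separately but the two are incompatible.

Classical analyses of prediction and output error methods confine the search to stable predictors [4, 5], as does the analysis of overparameterization in [6]. Unstable estimates of stable systems are known to occur occasionally for one-step predictors fitted to finite noisy records [7]. For noise-free data, minimum-norm linear prediction places all redundant roots inside the unit circle [8]. We find the opposite behavior for SEM. To our knowledge, almost sure instability of the SEM minimizers for a stable system has not been established before.

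Our argument uses two classical ideas. A bounded response of an unstable filter can be computed backward in time, as in stable inversion [9]. Removing an all-pass factor from a signal moves its energy toward the beginning [10]. All-pass factors also appear in the identification of systems that are themselves unstable [11, 12].

**Contributions.** We study global least-squares minimizers for one noise-free single-input single-output record with i.i.d. input and nonzero true initial state. Section 2 shows that the turnpike property holds without stability constraints on the models. Section 3 contains the main result: if unstable poles are admitted at all, zero initialization almost surely makes *every* redundant pole unstable for all large $N$. We also locate these poles and compute the optimal cost up to $o(1/N)$. Given enough redundant states, instability persists under rationally filtered inputs and a fixed burn-in phase. Section 4 gives upper and lower bounds of matching order on the horizon over which the model can be trusted. Section 5 works out an example.

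**Notation.** We identify a sequence with its power series in the delay variable $z$ and write $[F]_j$ for the $j$th Taylor coefficient of $F$. Let
$$\|F\|_1=\sum_j|[F]_j|,\qquad \|F\|_N^2=\sum_{j=0}^N[F]_j^2,\qquad \|F\|^2=\frac1{2\pi}\int_0^{2\pi}|F(e^{i\omega})|^2\,d\omega .$$
The open unit disc is $\mathbb D$. Zeros and poles are counted with multiplicity. Constants $c,C>0$ may change from line to line. In almost sure statements they may depend on the realization of the inputs, but not on $N$, the time index, or the chosen minimizer.

## 2. Problem setting

This section specializes the framework of [1] to linear models and verifies the turnpike property there.

### 2.1. Preliminaries

Consider models of order $n$ in observer form,
$$y=x^{(1)}+b_0u,\qquad (x^{(i)})^+=x^{(i+1)}-a_iy+b_iu,\quad i=1,\dots,n, \tag{1}$$
with $x^{(n+1)}=0$ and $\theta=(a_1,\dots,a_n,b_0,\dots,b_n)$. Set
$$A=1+\sum_{i=1}^na_iz^i,\qquad B=\sum_{i=0}^nb_iz^i,\qquad X=\sum_{i=1}^nx_0^{(i)}z^{i-1},\qquad G=B/A.$$
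The output for an input $W$ is
$$y(x_0,\theta,W)=GW+X/A. \tag{2}$$

The *poles of the model* are the eigenvalues $p_1,\dots,p_n$ of its state matrix, so that $A=\prod_i(1-p_iz)$. Let $\rho(\theta)=\max_i|p_i|$. An unstable pole $p$, meaning $|p|>1$, corresponds to a zero $1/p\in\mathbb D$ of $A$. It is *cancelled* if $B(1/p)=0$.

**Assumption 1 (Data).**

a) The true system $G^\circ=B^\circ/A^\circ$ has real coprime polynomials $A^\circ,B^\circ$ with $A^\circ(0)=1$. Its order is $n^\circ=\max\{\deg A^\circ,\deg B^\circ\}\in[1,n]$, and its $n^\circ$ poles have modulus at most $\rho^\circ<1$.

b) The true initial state is nonzero: its polynomial satisfies $X^\circ\ne0$ and $\deg X^\circ<n^\circ$.

c) The inputs $u_0,u_1,\dots$ are i.i.d. and bounded, with mean zero, variance one, and $\mathbb P(u_0=0)=0$.

d) The output data are $y^{\rm d}=G^\circ U+T$, where $U=\sum_ju_jz^j$ and $T=\sum_jT_jz^j=X^\circ/A^\circ$.

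The transient $T$ decays exponentially. We write $r=n-n^\circ$ for the number of redundant states, and $m=n+n^\circ$. Padding with zeros gives the true pair $(x^\circ,\theta^\circ)$ in the form (1).

### 2.2. System identification

Fix $R>\rho^\circ$ and $\bar b>(1+R)^r\|B^\circ\|_1$, and define the compact set
$$\Theta=\{\theta:\rho(\theta)\le R,\ \|B\|_1\le\bar b\}.$$
Let $\mathcal X_0$ be a closed ball containing $0$ and $x^\circ$. The stability assumption [1, Ass. 3] holds if $R<1$. The cost is
$$J_N(x_0,\theta)=\|y(x_0,\theta,U)-y^{\rm d}\|_N^2. \tag{3}$$

Let $V_N^*$ and $\mathcal S_N^*$ be its minimum and its set of minimizers over $\mathcal X_0\times\Theta$. Let $V_N'(\bar x)$ and $\mathcal S_N'(\bar x)$ be the corresponding objects when $x_0=\bar x$ is fixed. Primes and stars on $A,B,G,X$ refer to such minimizers.

The cumulative turnpike property [1, Def. 1] asks for a constant $E$ and a function $\alpha$ of class $\mathcal K_\infty$ with
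$$\sum_{j=0}^N\alpha\big(|y_j(\bar x,\theta',U)-y_j(x_0^*,\theta^*,U)|\big)\le E. \tag{4}$$
This must hold for all $N$, all $\bar x\in\mathcal X_0$, all $\theta'\in\mathcal S_N'(\bar x)$, and all closest pairs $(x_0^*,\theta^*)\in\mathcal S_N^*$. We first collect some elementary facts about the input.

**Lemma 1 (Random input).** *Let Assumption 1 hold.*

*a) For $0<s_1<s_2<1$ there are deterministic $C,\kappa>0$ such that $\mathbb P(|U(\zeta)-w|\le\varepsilon)\le C\varepsilon^\kappa$ whenever $s_1\le|\zeta|\le s_2$, $w\in\mathbb C$, and $\varepsilon>0$.*

*b) Almost surely, $U$ is nonzero at $0$ and at all true poles, and $U$ has real zeros accumulating at $1$. Moreover, with $u_j=0$ for $j<0$,*
$$\frac1N\sum_{j=0}^N(f*u)_j(g*u)_j\to\sum_kf_kg_k\quad\text{for all real }f,g\in\ell^1(\mathbb Z). \tag{5}$$

*Proof.* a) Since $u_0$ is not constant, there are $\eta>0$ and $q\in(0,1)$ with $\mathbb P(|u_0-w|\le2\eta)\le q$ for all $w$. Let $\bar u$ bound the inputs. Choose $\ell$ with $\bar us_2^\ell/(1-s_2^\ell)\le\eta$, and put $\xi=\zeta^\ell$. After conditioning on the $u_j$ with $\ell\nmid j$, it suffices to bound
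$$h(\varepsilon)=\sup_w\mathbb P(|U(\xi)-w|\le\varepsilon).$$

Write $U(\xi)=u_0+\xi U_1(\xi)$, where $U_1$ is a copy of $U$ independent of $u_0$, and $|\xi U_1(\xi)|\le\eta$. For $\varepsilon\le\eta$, the event above forces $|u_0-w|\le2\eta$. Given $u_0$, it has probability at most $h(\varepsilon/|\xi|)$. Thus $h(\varepsilon)\le q\,h(\varepsilon/s_1^\ell)$, so $h(\eta s_1^{\ell k})\le q^k$ for all $k$. This proves a).

b) The nonvanishing follows from a) and Assumption 1c). By Lindeberg's theorem, $\sqrt{1-t^2}\,U(t)$ converges in law to a standard normal variable along $t=1-1/k$. The event that its upper limit is at least $1$ therefore has positive probability. It is a tail event, so it has probability one. Likewise the lower limit is at most $-1$, and $U$ changes sign infinitely often near $1$.

For finitely supported $f,g$, (5) follows from the ergodic theorem applied to the countably many lags. Truncation and boundedness of $u$ give the general case. ∎

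**Proposition 1 (Turnpike on the training record).** *Let Assumption 1 hold, with any $R>\rho^\circ$.*

*a) The bound (4) holds with $\alpha(s)=s^2$, and $V_N'(\bar x)-V_N^*\le E$.*

*b) Almost surely, for all large $N$, every pair in $\mathcal S_N^*$ satisfies $G^*=G^\circ$ and $X^*/A^*=T$.*

*Proof.* a) Since $V_N^*=0$, all free optimal outputs equal the data. The sum in (4) therefore equals $V_N'(\bar x)$. This is at most $J_N(\bar x,\theta^\circ)\le\|(\bar X-X^\circ)/A^\circ\|^2$, which is bounded on $\mathcal X_0$.

b) Zero cost implies that
$$(B^*A^\circ-B^\circ A^*)U+(X^*A^\circ-X^\circ A^*)$$
vanishes through degree $N$. The second bracket has degree less than $m$. Hence the coefficient vector of the first bracket is orthogonal to $(u_j,\dots,u_{j-m})$ for $m\le j\le N$. By (5), these vectors span $\mathbb R^{m+1}$ for large $N$. The first bracket thus vanishes, and then so does the second. ∎

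The second bound in a) is the cost reachability condition of [1]. By [1, Thm. 1], the problem is therefore also coercive and strictly dissipative. All three properties hold whether or not $\Theta$ contains unstable models.

## 3. Instability of the optimal models

We now analyze the minimizers for $\bar x=0$. Section 3.1 describes the mechanism, Section 3.2 states the main result, and Section 3.3 treats two variations of the problem.

### 3.1. Zeros of the input

If $U(\zeta)=0$ with $\zeta\in\mathbb D$, then
$$\Big[\frac{U}{1-z/\zeta}\Big]_j=\sum_{k\le j}u_k\zeta^{k-j}=-\sum_{k>j}u_k\zeta^{k-j}. \tag{6}$$
Along this particular input, the unstable pole $1/\zeta$ produces a bounded response, which is a function of future inputs. The following quantity measures how useful such responses are for imitating the missing transient.

**Definition 1 (Zero sets and gain).** A *zero set* is a finite multiset $Z$ of zeros of $U$ in $\mathbb D$ that is invariant under conjugation and has multiplicities at most those in $U$. Define
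$$L_Z=\prod_{\zeta\in Z}\Big(1-\frac z\zeta\Big),\qquad \varphi_Z=\prod_{\zeta\in Z}\frac{z-\zeta}{1-\bar\zeta z},\qquad U_Z=\frac U{\varphi_Z},$$
and
$$F_Z=\sum_{k\ge0}\Big(\sum_{j\ge0}T_{j+k}[U_Z]_j\Big)z^k,\qquad \Gamma(Z)=\|F_Z\|^2. \tag{7}$$
We call $\Gamma(Z)$ the *gain* of $Z$. A zero set is *admissible* if it has at most $r$ elements, all of modulus at least $1/R$.

The function $U_Z$ is holomorphic in $\mathbb D$ and $T$ decays exponentially. Hence the coefficients in (7) are well defined and decay exponentially.

### 3.2. Characterization of the minimizers

**Theorem 1.** *Let Assumption 1 hold, and let $R>1$ and $r\ge1$. Then the following statements hold almost surely.*

*a) The gain attains a maximum $\Gamma^*$ over the admissible zero sets. Every maximizer has exactly $r$ elements, and $\Gamma^*>\Gamma(\emptyset)>0$.*

*b) The optimal cost satisfies*
$$V_N'(0)=\|T\|^2-\Gamma^*/N+o(1/N).$$
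*The minimum of $J_N(0,\theta)$ over $\theta\in\Theta$ with $\rho(\theta)\le1$ has the same expansion with $\Gamma(\emptyset)$ in place of $\Gamma^*$.*

*c) Every sequence $\theta_k'\in\mathcal S'_{N_k}(0)$ with $N_k\to\infty$ has a subsequence along which $(A',B')\to(A^\circ L_Z,B^\circ L_Z)$ for some maximizer $Z$.*

*d) There are $\delta>0$ and $N_0$ such that, for all $N\ge N_0$, every $\theta'\in\mathcal S_N'(0)$ has $n^\circ$ poles in $\mathbb D$ and $r$ poles of modulus at least $1+\delta$. None of the latter is cancelled.*

The proof is given in Appendix A. The radius $R$ may be arbitrarily close to one, and the true initial state may be arbitrarily small. In this setting, enforcing stability and checking it afterwards are therefore not interchangeable: almost surely, the check fails for every sufficiently long record.

The proof also provides estimates for the polynomial $P=N(B'A^\circ-B^\circ A')$. For large $N$ and all $\theta'\in\mathcal S_N'(0)$,
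$$\|P\|_1\le C,\qquad \|(G'-G^\circ)U\|_N^2\le C/N, \tag{8}$$
$$|P(\zeta)|\ge c\quad\text{at every zero }\zeta\in\mathbb D\text{ of }A'. \tag{9}$$
The estimates (8) hold for every $R>\rho^\circ$ and $r\ge0$.

**Remark 1 (Realizations and constraints).** The cost $J_N(0,\theta)$ depends only on $G$, so the phenomenon is not caused by the observer form. Loose state or output constraints do not prevent it either. The optimal outputs are bounded uniformly in $N$ by Proposition 1. So are the states up to time $N+1$, since they are bounded linear combinations of the last $n$ inputs and outputs. Sufficiently large compact constraint sets thus leave $\mathcal S_N'(0)$ unchanged.

### 3.3. Colored inputs and burn-in

Filtering the input or discarding initial samples does not restore stability if enough redundant states are available.

**Proposition 2 (Persistence of instability).** *Let $R>1$, and modify the setting of Assumption 1 as follows.*

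- *The applied input is $\Psi U$ with $\Psi=\Psi_1/\Psi_2$. Here $\Psi_1,\Psi_2$ are real polynomials of degree at most $\nu$, equal to one at $0$, and without zeros in $\overline{\mathbb D}$.*
- *The terms $j<\mu$ are omitted from (3), where $\mu\ge0$ is fixed and $T_j\ne0$ for some $j\ge\mu$.*

*If $r\ge\nu+\max\{1,\mu\}$, then almost surely there is $\delta>0$ such that, for all large $N$, every $\theta'\in\mathcal S_N'(0)$ has an uncancelled pole of modulus at least $1+\delta$.*

The proof is given in Appendix B.

## 4. Turnpike behavior beyond the training record

We return to the setting of Section 2 and ask how far the sum in (4) can be extended. For $\theta'\in\mathcal S_N'(0)$ and an input $W$, let
$$e(W)=(G'-G^\circ)W.$$
By Proposition 1b), for large $N$ we have
$$y(0,\theta',W)-y(x_0^*,\theta^*,W)=e(W)-T$$
at all times. Since $T$ is a fixed decaying sequence, it suffices to study $e(W)$.

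**Theorem 2.** *Let Assumption 1 hold.*

*a) Suppose that $R<1$ or $r=0$. Almost surely, for all large $N$, all $\theta'\in\mathcal S_N'(0)$, and all bounded inputs $W$,*
$$\sup_j|e_j(W)|\le \frac CN\sup_j|[W]_j|.$$

*b) Suppose that $R>1$ and $r\ge1$, and let $\tilde U$ be an independent copy of $U$. Almost surely, for each $\varepsilon>0$ and uniformly over $\theta'\in\mathcal S_N'(0)$,*
$$\min\{j:|e_j(\tilde U)|>\varepsilon\}=(1+o(1))\frac{\log N}{\log\rho(\theta')},\qquad \|e(\tilde U)\|_N=\rho(\theta')^{(1+o(1))N},$$
*where $1+\delta\le\rho(\theta')\le R$ for large $N$.*

*c) Suppose that $R>1$ and $r\ge1$. For each $N$, let $\theta'\in\mathcal S_N'(0)$ be chosen as a measurable function of $u_0,\dots,u_N$. Almost surely, there are $0<c_1<c_2$ such that*
$$\sum_{j\le N+c_1\log N}e_j(U)^2\to0,$$
*whereas, for all large $N$,*
$$\max_{j-m<i\le j}|e_i(U)|\ge N\quad\text{for every }j\ge N+c_2\log N.$$

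*Proof.* Put $D=A'A^\circ$, so that $e(W)=PW/(ND)$. The polynomial $D$ is a product of $m$ factors $1-pz$ with $|p|\le R$.

a) If $r=0$, then (8) and coprimality of $A^\circ,B^\circ$ give $A'\to A^\circ$. In both cases, all factors therefore eventually satisfy $|p|\le\lambda$ for a fixed $\lambda<1$. Thus $\|1/D\|_1\le(1-\lambda)^{-m}$, and (8) gives the claim.

For b) and c), write $\rho=\rho(\theta')$ and let $\zeta_N$ be a zero of $A'$ of modulus $1/\rho$. Since $|[1/D]_j|\le(j+1)^{m-1}\rho^j$, every fixed bounded input satisfies
$$|e_j(W)|\le C(j+1)^m\rho^j/N. \tag{10}$$

For a lower bound, let $M=D/(1-z/\zeta_N)$. Then $\deg M<m$, $\|M\|_1\le(1+R)^{m-1}$, and
$$N[Me(W)]_j=\zeta_N^{-j}P(\zeta_N)W(\zeta_N)-\sum_{k>j}[PW]_k\zeta_N^{k-j}.$$
The last sum is bounded by (8) and $|\zeta_N|\le1/(1+\delta)$. With (9), we obtain
$$\max_{j-m<i\le j}|e_i(W)|\ge\frac{c\rho^j|W(\zeta_N)|-C}{N}. \tag{11}$$

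b) The function $U$ has countably many zeros in $\mathbb D$, none at the origin. By independence and Lemma 1a), $\tilde U$ almost surely vanishes at none of them. By Theorem 1c), every limit point of $\zeta_N$ is such a zero. Hence $|\tilde U(\zeta_N)|\ge c$ for large $N$, uniformly over the minimizers.

Fix $\eta>0$. The bound (10) tends to zero uniformly for $j\le(1-\eta)\log N/\log\rho$. The bound (11) tends to infinity at $j=\lceil(1+\eta)\log N/\log\rho\rceil$. This proves the first formula. The second follows from (10) for $j\le N$ and (11) for $j=N$.

c) By (8), $\|e(U)\|_N\le CN^{-1/2}$. Let $\Lambda=(1+R)^m\ge\|D\|_1$. The recursion $De(U)=PU/N$ gives, by induction on $k$,
$$|e_{N+k}(U)|\le CN^{-1/2}\Lambda^k.$$
The first claim follows with $c_1=1/(4\log\Lambda)$.

For the second claim, choose $\zeta_N$ measurably and write
$$U(\zeta_N)=\sum_{k\le N}u_k\zeta_N^k+\zeta_N^{N+1}\sum_{k\ge0}u_{N+1+k}\zeta_N^k.$$
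Condition on $u_0,\dots,u_N$ and apply Lemma 1a) to the last series. For each rational $s\in(1/R,1)$, there are $C,\kappa>0$ with
$$\mathbb P\Big(1/R\le|\zeta_N|\le s,\ \ |U(\zeta_N)|\le|\zeta_N|^{N+1}N^{-2/\kappa}\Big)\le CN^{-2}.$$
Apply the Borel–Cantelli lemma for all these $s$, and then take $s\ge1/(1+\delta)$. Almost surely, $|U(\zeta_N)|\ge\rho^{-N-1}N^{-2/\kappa}$ for large $N$.

For $j>N$, the right-hand side of (11) is therefore at least
$$\big(c(1+\delta)^{j-N-1}N^{-2/\kappa}-C\big)/N.$$
This exceeds $N$ for all $j\ge N+c_2\log N$ if $c_2$ is large enough. ∎

Under the stability assumption of [1], part a) extends the quadratic turnpike bound for $\bar x=0$ to any bounded input over $N^2$ steps. For $R>1$ and $r\ge1$, the bound still holds on $[0,N+c_1\log N]$, but it fails on $[0,N+2c_2\log N]$ for every $\alpha$. The number of large deviations on the latter interval is unbounded, so the weaker cardinality turnpike property [1, Def. 4] fails there as well.

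## 5. Example

For a first-order true system with pole $p$, we have $T=X^\circ/(1-pz)$ with a constant $X^\circ$. Then $F_Z=U_Z(p)T$, and
$$\Gamma(Z)=\frac{(X^\circ)^2\,U(p)^2}{1-p^2}\prod_{\zeta\in Z}\left|\frac{1-\bar\zeta p}{p-\zeta}\right|^2 .$$
SEM thus selects the admissible zero set with the smallest product of pseudohyperbolic distances to the true pole.

**A pure delay.** Let $G^\circ=z$ and $X^\circ=1$, and let the inputs be independent fair signs. The data are $y_0^{\rm d}=1$ and $y_j^{\rm d}=u_{j-1}$ for $j\ge1$. Started from zero, the true model is wrong in a single sample. Take $n=2$, $R=2$, and $\bar b=4$.

Since $|U(z)|\ge1-|z|/(1-|z|)$, all zeros have modulus at least $1/2$. The admissible sets are the empty set and the real singletons, with $\Gamma(\emptyset)=1$ and $\Gamma(\{\zeta\})=\zeta^{-2}$.

Let $\zeta$ be a real zero of least modulus. By Theorem 1, models with $\rho(\theta)\le1$ achieve at best the cost $1-1/N+o(1/N)$. The optimal cost is $1-1/(\zeta^2N)+o(1/N)$, and it is attained to this order by
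$$G(z)=z+\frac{u_0}{N\zeta}\cdot\frac{1-\zeta z}{\zeta-z}.$$

**Location of the pole.** Suppose that the input begins with $u_0=1$ and $u_1=\dots=u_9=-1$. Then
$$U(t)=\frac{1-2t}{1-t}+\sum_{j\ge10}(u_j+1)t^j.$$
The last sum is nonnegative for $t\ge0$ and has modulus at most $2|t|^{10}/(1-|t|)$. Hence $U>0$ on $[-0.502,0.5)$ and $U(0.502)<0$.

For almost every continuation of the input, the redundant pole therefore converges to a number in $[1.99,2]$. The training cost never exceeds one. On an independent input, however, the model leaves any fixed error tube after about $\log_2N$ steps.

## 6. Conclusion

We have identified a limit to the turnpike justification of zero initialization. For one noise-free record of a stable single-input single-output linear system with white input and nonzero initial state, the turnpike property holds without stability constraints on the models. Yet if unstable poles are admitted, the global minimizers eventually make every redundant pole unstable. The guarantee then ends $\Theta(\log N)$ steps after the data. Enforcing a stability margin, using the true order, or freeing the initial state each removes the effect.

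Like [1], our results concern global minimizers, and they do not say that a gradient method finds them. Persistent measurement noise, regularization, and training on several subsequences are not covered and remain to be investigated.

## Appendix A. Proof of Theorem 1

We rescale the cost and identify its limit. The steps are a lower bound that is uniform in the pole locations (Lemma 2), an a priori bound (Lemma 3), the solution of the limit problem (Lemma 4), and a matching construction (Lemma 5).

Fix an input with the properties in Lemma 1b). From here on the argument is deterministic. Until stated otherwise, $R>\rho^\circ$ and $r\ge0$ are arbitrary. For a model $\theta$ and a length $N$, put
$$P=N(BA^\circ-B^\circ A),\qquad D=AA^\circ,\qquad Y=PU/D=N(G-G^\circ)U.$$
Write $(T|Y)=\sum_jT_j[Y]_j$, and $(T|Y)_N$ for the sum over $j\le N$. The residual is $Y/N-T$, so
$$\Phi_N(\theta):=N\big(J_N(0,\theta)-\|T\|_N^2\big)=\frac1N\|Y\|_N^2-2(T|Y)_N. \tag{12}$$
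Since $\Phi_N(\theta^\circ)=0$, every minimizer has $\Phi_N\le0$. For real rational $\Delta$ such that $\Delta U$ is holomorphic in $\mathbb D$, define
$$\Phi(\Delta)=\|\Delta\|^2-2(T|\Delta U).$$

**Lemma 2 (Lower limit).** *Along a sequence $N\to\infty$, let $P_N\to P$ and $D_N\to D$ be real polynomials of bounded degree with $D_N(0)=1$. Suppose that $Y_N=P_NU/D_N$ satisfies $\|Y_N\|_N^2=O(N)$, and put $\Delta=P/D$. Then $\Delta U$ is holomorphic in $\mathbb D$, and*
$$(T|Y_N)_N\to(T|\Delta U),\qquad \|\Delta\|^2\le\liminf\frac1N\|Y_N\|_N^2.$$
*In particular, $\Delta$ has no poles on the unit circle.*

*Proof.* Let $\hat Y_N$ be the Taylor polynomial of $Y_N$ of degree $N$. The coefficients of $D_N\hat Y_N-P_NU$ vanish through degree $N$ and are uniformly $O(\sqrt N)$. On any circle $|z|=s<1$, this function is therefore $O(\sqrt Ns^N)$.

If $D$ has no zero on that circle, then $\hat Y_N\to\Delta U$ uniformly on it. By the maximum principle, $\hat Y_N$ converges uniformly on $|z|\le s$. The limit is holomorphic inside, and its product with $D$ is $PU$. Since $s$ can be taken arbitrarily close to one, $\Delta U$ is holomorphic in $\mathbb D$.

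Cauchy's estimates give $|[\hat Y_N-\Delta U]_j|\le o(1)s^{-j}$ uniformly in $j$. Taking $s>\rho^\circ$ proves the first limit.

For the inequality, let $\gamma^2=\liminf\|Y_N\|_N^2/N$. Let $W$ be a real Laurent polynomial, and let $w$ be the bounded sequence obtained by convolving its coefficients with $u$. From $P_NU=D_NY_N$ we get
$$\sum_{j=0}^N[P_NU]_jw_j=\sum_{j=0}^N[Y_N]_j\sum_{i\le N-j}[D_N]_iw_{j+i}. \tag{13}$$

Put $g_j=\sum_i[D]_iw_{j+i}$. The inner sum in (13) differs from $g_j$ by $o(1)$ uniformly, except at a bounded number of final indices, where the difference is $O(1)$. By the Cauchy–Schwarz inequality, the right-hand side of (13) has modulus at most $\|Y_N\|_N\|g\|_N+o(N)$.

By (5), the left-hand side is $N\langle P,W\rangle+o(N)$, with the inner product on the unit circle. Also by (5), $\|g\|_N^2=N\|DW\|^2+o(N)$. Hence
$$|\langle P,W\rangle|\le\gamma\|DW\|.$$

By Fejér's theorem, this extends to $W=P/(|D|^2+\varepsilon)$, which is continuous on the circle and has real Fourier coefficients. For this choice $\|DW\|^2\le\langle P,W\rangle$, so $\langle P,W\rangle\le\gamma^2$. Monotone convergence as $\varepsilon\downarrow0$ gives $\|\Delta\|^2\le\gamma^2$. ∎

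**Lemma 3 (A priori bound).** *For large $N$, all models with $\rho(\theta)\le R$ and $\Phi_N(\theta)\le0$ satisfy $\|P\|_1+\|Y\|_N/\sqrt N\le C$. In particular, (8) holds.*

*Proof.* Otherwise $K_N=\|P_N\|_1+\|Y_N\|_N/\sqrt N\to\infty$ along some sequence of such models with $N\to\infty$. Put $\tilde P_N=P_N/K_N$ and $\tilde Y_N=Y_N/K_N$. Pass to a subsequence along which $\tilde P_N$ and $D_N$ converge.

By Lemma 2, $(T|\tilde Y_N)_N$ is bounded. From (12),
$$\frac1N\|\tilde Y_N\|_N^2\le\frac2{K_N}(T|\tilde Y_N)_N\to0.$$
The inequality in Lemma 2 now forces $\tilde P_N\to0$. This contradicts $\|\tilde P_N\|_1+\|\tilde Y_N\|_N/\sqrt N=1$. ∎

**Lemma 4 (The limit problem).** *Let $Z$ be a zero set.*

*a) Let $\Delta$ be real rational, without poles on the unit circle, and with its multiset of poles in $\mathbb D$ contained in $Z$. Then*
$$\Phi(\Delta)=\|\varphi_Z\Delta-F_Z\|^2-\Gamma(Z). \tag{14}$$

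*b) We have $F_Z=Q_Z/A^\circ$ for a real polynomial $Q_Z$ of degree less than $n^\circ$. Moreover, $F_\emptyset\ne0$.*

*c) If $F_Z\ne0$, then $\Gamma(Z\cup\{\zeta\})>\Gamma(Z)$ for all but finitely many real zeros $\zeta$ of $U$.*

*Proof.* a) The function $H=\varphi_Z\Delta$ has no poles in $\overline{\mathbb D}$. Since $|\varphi_Z|=1$ on the circle, $\|H\|=\|\Delta\|$. Rearranging an absolutely convergent series gives
$$(T|\Delta U)=(T|HU_Z)=\sum_k[H]_k[F_Z]_k.$$
Completing the square yields (14).

b) Let $\mathsf SF=(F-F(0))/z$ be the backward shift. The finite-dimensional space
$$\mathcal H=\{Q/A^\circ:\deg Q<n^\circ\}$$
contains $T$ and is invariant under $\mathsf S$. A complex eigenvector with eigenvalue $p$ is a multiple of $1/(1-pz)$, which lies in $\mathcal H$ only if $p$ is a true pole. By (7),
$$F_Z=\sum_j[U_Z]_j\mathsf S^jT=U_Z(\mathsf S)T\in\mathcal H.$$
Since $U$ vanishes at no true pole, $U(\mathsf S)$ is invertible on $\mathcal H$. Thus $F_\emptyset=U(\mathsf S)T\ne0$.

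c) Let $\zeta\notin Z$ be a real zero with $Q_Z(1/\zeta)\ne0$. This excludes only finitely many zeros. Put $Z'=Z\cup\{\zeta\}$. Applying (14) to $\Delta=F_Z/\varphi_Z$, once with $Z$ and once with $Z'$, gives
$$\Gamma(Z')-\Gamma(Z)=\Big\|\frac{z-\zeta}{1-\zeta z}F_Z-F_{Z'}\Big\|^2.$$
After multiplication by $A^\circ$, the first function inside the norm has a pole at $1/\zeta$, while the second is a polynomial. The norm is therefore positive. ∎

**Lemma 5 (Attainment).** *For each admissible $Z$ there are models $\theta_N$, belonging to $\Theta$ for large $N$, with $\Phi_N(\theta_N)\to-\Gamma(Z)$.*

*Proof.* We have $1/\varphi_Z=\tilde L_Z/L_Z$ with the real polynomial $\tilde L_Z=\prod_{\zeta\in Z}(1-\bar\zeta z)/(-\zeta)$. Take
$$A=A^\circ L_Z,\qquad B=B^\circ L_Z+Q_Z\tilde L_Z/N.$$
Both polynomials have degree at most $n$, all poles have modulus at most $R$, and $\|B^\circ L_Z\|_1<\bar b$. So the model belongs to $\Theta$ for large $N$. It satisfies $Y=\Delta U$ with $\Delta=F_Z/\varphi_Z$.

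The function $\Delta$ is holomorphic on an annulus around the unit circle. Its Laurent coefficients there form a real sequence $f\in\ell^1(\mathbb Z)$. Just inside the circle, $\Delta U$ has Laurent coefficients $f*u$. Since $\Delta U=F_ZU_Z$ is holomorphic in $\mathbb D$, these are its Taylor coefficients.

Now (5) gives $\|Y\|_N^2/N\to\|\Delta\|^2$. Hence $\Phi_N(\theta_N)\to\Phi(\Delta)$, which equals $-\Gamma(Z)$ by (14). ∎

*Proof of Theorem 1.* Take any sequence of minimizers with $N\to\infty$. By Lemma 3 and compactness, a subsequence satisfies $(A',B',P)\to(A_\infty,B_\infty,P_\infty)$. Since $P/N\to0$, we have $B_\infty A^\circ=B^\circ A_\infty$. Coprimality gives
$$A_\infty=A^\circ L,\qquad B_\infty=B^\circ L,\qquad L(0)=1,\qquad\deg L\le r.$$
All zeros of $L$ have modulus at least $1/R$.

Apply Lemma 2 to $\Delta=P_\infty/((A^\circ)^2L)$, and let $Z$ be the multiset of poles of $\Delta$ in $\mathbb D$. With multiplicity, its elements are zeros of both $L$ and $U$. So $Z$ is admissible. Let $\Gamma^*$ denote the supremum of the admissible gains. Lemmas 2, 4a), and 5 yield
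$$\|\varphi_Z\Delta-F_Z\|^2-\Gamma(Z)\le\liminf\Phi_N(\theta')\le\limsup\Phi_N(\theta')\le-\Gamma^*.$$

Thus $Z$ is a maximizer and $\Phi_N(\theta')\to-\Gamma^*$ along the subsequence. The original sequence was arbitrary, and $\|T\|^2-\|T\|_N^2$ decays exponentially. This proves the first expansion in b). The same argument with $R=1$, for which only $\emptyset$ is admissible, proves the second.

Now let $R>1$ and $r\ge1$. By Lemma 4b), $\Gamma^*\ge\Gamma(\emptyset)>0$, so every maximizer has $F_Z\ne0$. There are infinitely many real zeros of $U$ in $[1/R,1)$. By Lemma 4c), a maximizer with fewer than $r$ elements could therefore be strictly improved. This proves a).

In the limit above, $Z$ consequently exhausts the zeros of $L$. Hence $L=L_Z$, which proves c). Each $\zeta\in Z$ is a pole of $\Delta$ with its full multiplicity in $L$, so $P_\infty(\zeta)\ne0$.

Along the subsequence, $n^\circ$ poles of the model converge to the true poles and $r$ converge to the reciprocals of $Z$. Moreover, $P$ stays bounded away from zero at the zeros of $A'$ in $\mathbb D$. Every sequence of minimizers has such a subsequence, so the uniform constants in d) and (9) exist by contradiction. Finally, $P(\zeta)=NB'(\zeta)A^\circ(\zeta)$ at a zero $\zeta$ of $A'$, so (9) excludes cancellation. ∎

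## Appendix B. Proof of Proposition 2

Replace $T$ by $z^\mu\mathsf S^\mu T\ne0$, and $\mathcal H$ by $\{Q/A^\circ:\deg Q<n^\circ+\mu\}$. This space is invariant under $\mathsf S$, and its eigenvalues are true poles or zero. Since $U(0)\ne0$, Lemma 4 holds with the degree bound $n^\circ+\mu$.

Put $P=N(BA^\circ-B^\circ A)\Psi_1$, $D=AA^\circ\Psi_2$, and $Y=PU/D$. The rescaled cost equals the right-hand side of (12) minus
$$\frac1N\sum_{j<\mu}[Y]_j^2=O(\|P\|_1^2/N).$$
After the normalization in Lemma 3, this term is $O(1/N)$, so that lemma remains valid.

Suppose that the claim fails. Cancel common factors of $A'$ and $B'$, which does not change the cost. We obtain a sequence of models with optimal cost and $\limsup\rho(\theta')\le1$. Along a convergent subsequence, the limit of $D$ has no zeros in $\mathbb D$. By Lemmas 2, 3, and 4a), the lower limit of the rescaled costs is at least $-\Gamma(\emptyset)$.

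By Lemma 4c), there is a real zero $\zeta\in[1/R,1)$ such that $Z=\{\zeta\}$ has $\Gamma(Z)>\Gamma(\emptyset)$. Consider
$$A=A^\circ L_Z\Psi_1,\qquad B=B^\circ L_Z\Psi_1+Q_Z\tilde L_Z\Psi_2/N.$$
Both degrees are at most $n^\circ+\nu+\max\{1,\mu\}\le n$, and the model belongs to $\Theta$ for large $N$. It has $Y=F_ZU/\varphi_Z$. As in Lemma 5, its rescaled cost tends to $-\Gamma(Z)<-\Gamma(\emptyset)$, which contradicts optimality. ∎
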